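\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb C}\newcommand{\T}{\mathbb T}
\newcommand{\cD}{\mathcal D}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cQ}{\mathcal Q}\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}\newcommand{\bW}{\mathbf W}
\newcommand{\sS}{\mathsf S}\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}\newcommand{\sE}{\mathsf E}
\newcommand{\sU}{\mathsf U}\newcommand{\sV}{\mathsf V}
\newcommand{\ii}{\mathrm i}

\title{Low-rank signals near the tangent subspace:\\
uniform bounds, reach and global optimality}
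\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zvonarev and Golyandina showed that, at a time series $\sS$ of rank $r$ governed by a generalized linear recurrence relation (GLRR) $a$, the tangent subspace to the set of such series is the space $\cZ(a^2)$ governed by $a^2$. We prove a global and quantitative form of this theorem. Every series $\sY$ of rank at most $r$ lies within $C_r\|\sY-\sS\|^2/\delta$ of $\cZ(a^2)$, where $\delta$ is the distance from $\sS$ to the series of lower rank. The constant $C_r$ is polynomial in $r$ and depends neither on the length of the series nor on the characteristic roots, which may be close, multiple, or on either side of the unit circle. A corresponding bound holds for every power of $a$. The factor $1/\delta$ is necessary at every point, and $C_r$ must grow at least linearly. As an application, a stationary point of the weighted least-squares problem is shown to be its unique global solution if the residual is small compared with $\delta$.
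\end{abstract}

\tableofcontents

\section{Introduction}
A time series $\sS=(s_1,\dots,s_N)^{\mathrm T}\in\C^N$ is governed by a GLRR of order $r$ if
\[
a_0s_n+a_1s_{n+1}+\dots+a_rs_{n+r}=0,\qquad n=1,\dots,N-r,
\]
for a non-zero polynomial $a(z)=a_0+\dots+a_rz^r$; the case $a_r=0$ is allowed. Such series form a space $\cZ(a)$. The union of these spaces over all $a$ of order $r$ is the closed set $\overline{\cD_r}$ of series of rank at most $r$, and $\cD_r=\overline{\cD_r}\setminus\overline{\cD_{r-1}}$ is the set of series of rank $r$. Here $\overline{\cD_0}=\{0\}$, and we always assume $N>2r$. A typical element of $\cD_r$ is a sum of $r$ exponentials. To estimate such a signal from a noisy observation $\sX$, one solves
\begin{equation}\label{eq:wls}
\min_{\sY\in\overline{\cD_r}}\|\sX-\sY\|_{\bW},
\end{equation}
where $\|\sV\|_{\bW}^2=\sV^*\bW\sV$ and $\bW$ is positive definite.

Zvonarev and Golyandina \cite[Theorem 2.3]{ZG} (see also \cite{ZG18}) proved, for real series, that the tangent subspace to $\cD_r$ at $\sS\in\cZ(a)$ is $\cZ(a^2)$. This yields a necessary condition for a local minimum in \eqref{eq:wls}. The theorem is infinitesimal: it does not tell how well, or in how large a neighborhood, $\cZ(a^2)$ approximates $\cD_r$. Accordingly, positive definiteness of the Hessian at a stationary point is left open in \cite[Section 3.1]{ZG}.

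\textbf{Earlier work.}
In algebraic geometry, the formula for the tangent subspace is a form of Terracini's lemma. The structure at singular points was described by Brogan \cite{Br} and, for tangent cones to secant varieties of arbitrary smooth curves, by Ein, Niu and Park \cite{ENP}. These descriptions are algebraic and do not estimate distances. Local analyses of algorithms for structured approximation \cite{AC,SS} work in neighborhoods that depend on the point. Metric results are available in neighboring settings. The maximal curvature of the set of unstructured matrices of rank $r$ is $1/\sigma_r$ \cite{FL}, and the reach of the curve of single undamped exponentials is estimated in \cite{EW}. For infinite square-summable series, uniqueness of best approximations has been studied through critical points of $H^2$ rational approximation \cite{BSW,BY}. We know of no earlier bound for $\cD_r$ that is uniform in both $N$ and the roots of $a$.

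\textbf{Results and approach.}
For $\sS\in\cD_r$ put
\[
\delta(\sS)=\dist(\sS,\overline{\cD_{r-1}})>0 .
\]
We prove (Theorem~\ref{th:main}) that
\begin{equation}\label{eq:quad}
\dist(\sY,\cZ(a^2))\le C_r\,\frac{\|\sY-\sS\|^2}{\delta(\sS)}
\qquad\text{for all }\sY\in\overline{\cD_r},
\end{equation}
where $C_r$ is a polynomial in $r$, together with analogues of all higher orders. It follows that the local reach of $\overline{\cD_r}$ at $\sS$ equals $\delta(\sS)$ up to factors polynomial in $r$ (Theorem~\ref{th:sharp}). For small residuals, the necessary condition of \cite{ZG} becomes sufficient for a global minimum, and the Hessian is positive definite (Theorem~\ref{th:opt}).

The result is an instance of Demmel's principle that ill-conditioning signals a nearby singular problem \cite{De}. To prove it, we attach to $\sS$ a rational function $R$ that measures the sensitivity of its GLRR. If a second divided difference of $R$ is large, a residue computation produces a series of lower rank close to $\sS$. The idea of rewriting a series with extra exponentials and discarding those of small weight comes from Beylkin and Monz\'on \cite{BM}.

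\textbf{Real and complex series.}
We work over $\C$. The rank of a real series is the same over both fields, so \eqref{eq:quad} and Theorem~\ref{th:opt} apply to the real setting of \cite{ZG}. The distance $\delta(\sS)$ is always measured to complex series of lower rank.

\textbf{Structure of the paper.}
Section~\ref{sec:main} states the bounds and Section~\ref{sec:opt} applies them to \eqref{eq:wls}. Section~\ref{sec:basis} prepares an interpolation basis, with which the main theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:concl} lists what remains open. The appendices contain the technical proofs.

\textbf{Notation.}
$\T$ is the unit circle. $\cP_n$ is the space of polynomials of degree at most $n$, with $\cP_n=\{0\}$ for $n<0$. Unless marked by $\bW$, norms of series and distances are Euclidean. The norm $\|p\|$ of a polynomial is the Euclidean norm of its coefficients, that is, its norm in $L^2(\T)$. Circles carry normalized arc length. Square brackets, as in $R[z,w]$, denote divided differences.

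We write $A\lesssim B$ if $A\le(2r)^{C}B$ with an \emph{absolute} constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. When these signs occur in the hypotheses of a lemma, the exponents in its conclusion depend only on the exponents in the hypotheses.

\section{Tangent subspace and distance to lower rank}\label{sec:main}
\subsection{Recurrence relations in polynomial form}
Let a series act on $\cP_{N-1}$ by $\sX(\sum p_nz^n)=\sum p_nx_{n+1}$. If $a$ has order $d$, then $\cZ(a)$ is the annihilator of $\cQ(a)=a\,\cP_{N-1-d}$. Hence
\begin{equation}\label{eq:dual}
\dist(\sX,\cZ(a))=\max\{|\sX(p)|:\ p\in\cQ(a),\ \|p\|\le1\}.
\end{equation}
The order of a product is understood as the sum of the orders. Thus $\cZ(a)\subset\cZ(a^2)\subset\cZ(a^3)\subset\cdots$.

\subsection{The main theorem}
\begin{theorem}\label{th:main}
There is an absolute constant $\kappa$ such that the following holds with $C_r=(2r)^\kappa$. Let $r\ge1$ and $N>2r$, and let $\sS\in\cD_r$ be governed by the GLRR $a$ of order $r$. Then for all $\sY\in\overline{\cD_r}$ and all $k\ge1$,
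\begin{equation}\label{eq:main}
\dist(\sY,\cZ(a^{k+1}))\le C_r\,\frac{\|\sY-\sS\|}{\delta(\sS)}\,\dist(\sY,\cZ(a^k)).
\end{equation}
In particular, $\dist(\sY,\cZ(a^{k+1}))\le(C_r/\delta(\sS))^k\|\sY-\sS\|^{k+1}$.
\end{theorem}

For $k=1$ the last inequality is \eqref{eq:quad}. Letting $\sY\to\sS$ and using $\dim\cD_r=2r$, we recover the theorem of \cite{ZG}. We also see that the second fundamental form of $\cD_r$ at $\sS$ has norm at most $2C_r/\delta(\sS)$.

\subsection{Sharpness}
Following Federer \cite[Theorem 4.18]{Fe}, define the local reach
\[
\tau(\sS)=\inf_{\sY\in\overline{\cD_r}\setminus\cZ(a^2)}
\frac{\|\sY-\sS\|^2}{2\dist(\sY,\cZ(a^2))}.
\]
It is the largest number such that $\sS$ is the only point of $\overline{\cD_r}$ nearest to $\sS+\sV$ whenever $\sV\perp\cZ(a^2)$ and $\|\sV\|<\tau(\sS)$.

\begin{theorem}\label{th:sharp}
1. For every $\sS\in\cD_r$,
\[
\frac{\delta(\sS)}{2C_r}\le\tau(\sS)\le\sqrt{\frac N{N-2r}}\;\delta(\sS)\le\sqrt{2r+1}\;\delta(\sS).
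\]
2. If \eqref{eq:quad} holds for $N=2r+1$ and all $\sS\in\cD_r$ with a constant $C$ in place of $C_r$, then $C\ge r/14$.
\end{theorem}
\begin{proof}
The first inequality is \eqref{eq:quad}. The squared distances from the $N$ unit Fourier vectors to $\cZ(a^2)$ add up to $N-2r$. So one of these vectors, $\sV$, is at distance $d\ge\sqrt{1-2r/N}$. Let $\sS'\in\overline{\cD_{r-1}}$ be nearest to $\sS$, and multiply $\sV$ by a unimodular number so that $\re\langle\sS'-\sS,\sV\rangle=0$. The series $\sY_\pm=\sS'\pm\delta(\sS)\sV$ lie in $\overline{\cD_r}$ and satisfy $\|\sY_\pm-\sS\|^2=2\delta(\sS)^2$. One of them is at distance at least $d\,\delta(\sS)$ from $\cZ(a^2)$. This proves part 1. Part 2 is proved in Section~\ref{app:lower}.
\end{proof}

The growth of $C_r$ is caused by the finite length. For infinite square-summable series, \eqref{eq:main} holds with the constant $1$; see Section~\ref{app:inf}.

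\section{Consequences for the low-rank optimization problem}\label{sec:opt}
Call $\sS\in\cD_r\cap\cZ(a)$ \emph{stationary} if $\sX-\sS$ is $\bW$-orthogonal to $\cZ(a^2)$. For real data this is the necessary condition of \cite[Lemma 3.2]{ZG}. Let $\cond\bW=w_+/w_-$ be the ratio of the extreme eigenvalues of $\bW$.

\begin{theorem}\label{th:opt}
Let $\sS$ be stationary, and put
$\eta=2C_r\cond\bW\cdot\|\sX-\sS\|_{\bW}/\dist_{\bW}(\sS,\overline{\cD_{r-1}})$. Then
\begin{equation}\label{eq:growth}
\|\sX-\sY\|_{\bW}^2\ge\|\sX-\sS\|_{\bW}^2+(1-\eta)\|\sY-\sS\|_{\bW}^2
\qquad\text{for all }\sY\in\overline{\cD_r}.
\end{equation}
If $\eta<1$, then $\sS$ is the unique global solution of \eqref{eq:wls}, and the Hessian of $\|\sX-\sY\|_{\bW}^2$ at $\sS$ is positive definite in every smooth chart of $\cD_r$. The condition $\eta<1$ holds whenever
\begin{equation}\label{eq:gap}
(1+2C_r\cond\bW)\,\|\sX-\sS\|_{\bW}<\dist_{\bW}(\sX,\overline{\cD_{r-1}}).
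\end{equation}
\end{theorem}
\begin{proof}
By stationarity and \eqref{eq:quad},
\[
2|\langle\sX-\sS,\sY-\sS\rangle_{\bW}|
\le2\|\sX-\sS\|_{\bW}\sqrt{w_+}\;\frac{C_r\|\sY-\sS\|_{\bW}^2}{w_-\,\delta(\sS)}
\le\eta\|\sY-\sS\|_{\bW}^2,
\]
because $\dist_{\bW}(\sS,\overline{\cD_{r-1}})\le\sqrt{w_+}\,\delta(\sS)$. Expanding $\|(\sX-\sS)-(\sY-\sS)\|_{\bW}^2$ gives \eqref{eq:growth}. For $\eta<1$, this quadratic growth implies both uniqueness and positive definiteness. The last assertion follows from the triangle inequality.
\end{proof}

\begin{remark}
Let $\sigma_r$ be the $r$-th singular value of the $L\times(N-L+1)$ trajectory (Hankel) matrix of $\sS$, where $r\le L\le(N+1)/2$. Each term of a series occurs at most $L$ times in this matrix, so $\delta(\sS)\ge\sigma_r/\sqrt L$. This gives a computable lower bound for $\delta(\sS)$.
\end{remark}

\section{An interpolation basis of $\cQ(a^2)$}\label{sec:basis}
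\subsection{Classical inequalities}
We use three known facts.
\begin{itemize}
\item[(F1)] For $p\in\cP_N$ and $0<\rho<1$, the $L^2$ and supremum norms of $p$ on $\T$ are at most $\rho^{-N}$ times the corresponding norms on $\rho\T$.
\item[(F2)] (Large sieve \cite{MV}.) If points $t_i\in\T$ are separated by angles of at least $2\pi/N$, then $\sum_i|p(t_i)|^2\le2N\|p\|^2$ for $p\in\cP_{N-1}$. Dually, the sum of $|\sum_ic_it_i^n|^2$ over any $N$ consecutive integers $n$ is at most $2N\sum_i|c_i|^2$.
\item[(F3)] (Bernstein--Szeg\H o \cite[Section 5.1]{BE}.) A real trigonometric polynomial $T$ of degree at most $n$ with $|T|\le1$ satisfies $T'^2+n^2T^2\le n^2$. Also, $\max_\T|p'|\le N\max_\T|p|$ for $p\in\cP_N$.
\end{itemize}

\subsection{Choice of the nodes}
In this section $a$ is monic of degree $r$, without roots on $\T$, and $m=N-2r$. We need a multiple of $a^2$ that imitates $z^N-1$.

\begin{lemma}\label{lem:nodes}
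There is a polynomial $h$ of degree $m$, with simple roots $t_1,\dots,t_m\in\T$ separated by angles of at least $2\pi/N$, such that $\Omega=a^2h$ satisfies
\[
\max_\T|\Omega|=1,\qquad|\Omega'(t_i)|\gtrsim N\quad(i=1,\dots,m).
\]
\end{lemma}

Fix such $h$ and $\Omega$. On parts of the disc $\Omega$ can be exponentially small, but it is not small near any boundary point at any admissible scale, in the following sense.

\begin{lemma}\label{lem:good}
Let $\ell_0=1/(80r^2)$, $\ell\le\ell_0$ and $\ell\gtrsim1/N$. For every $x\in\T$ there is a point $w$ with
\[
|w|=e^{-\ell},\qquad|w-x|\lesssim\ell,\qquad|\Omega(w)|\gtrsim1.
\]
\end{lemma}

The two lemmas are proved in Sections~\ref{app:nodes} and~\ref{app:good}.

\subsection{Multiplication by $b/a$}
The polynomials $\Omega/(z-t_i)$ form a basis of $\cQ(a^2)$. Define a norm on $\cP_r$ by
\[
\|b\|_h=\max_\T|h|^{1/2}|b|,\qquad\text{so that }\|a\|_h=1.
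\]

\begin{proposition}\label{prop:mult}
For $b\in\cP_r$ and $p\in\cQ(a^2)$ we have $\|pb/a\|\lesssim\|b\|_h\|p\|$.
\end{proposition}
\begin{proof}
Write $pb/a=hab\,\psi$, where
\[
\psi=\frac p\Omega=\sum_i\frac{c_i}{z-t_i}=-\sum_{n\ge0}z^n\sum_ic_it_i^{-n-1}
\quad(|z|<1),\qquad c_i=\frac{p(t_i)}{\Omega'(t_i)}.
\]
Split the power series into blocks of length $N$. By (F2) and Lemma~\ref{lem:nodes}, the mean of $|\psi|^2$ on $e^{-1/N}\T$ is at most $2N(1-e^{-2})^{-1}\sum|c_i|^2\lesssim\|p\|^2$. In the unit disc $|hab|\le\|b\|_h$. It remains to apply (F1).
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}
\subsection{Reduction to simple roots}
Put $\ell_j=2^{-j}\ell_0$ and $\Gamma_j=e^{-\ell_j}\T$. Let $K$ be the least integer with $K\ge2$ and $\ell_K\le1/N$. Then $\ell_0\asymp1$ and $\ell_K\asymp1/N$.

We may assume that $a$ is monic, with $r$ simple roots $\lambda_1,\dots,\lambda_r$ outside $\T\cup\Gamma_0\cup\dots\cup\Gamma_{K+2}$. Indeed, any $a$ is a limit of scalar multiples $a_n$ of such polynomials. The projections onto $\cZ(a^k)$ are continuous in $a\ne0$, since the dimensions are constant. Thus the projections $\sS_n$ of $\sS$ onto $\cZ(a_n)$ tend to $\sS$, they have rank $r$ for large $n$, and \eqref{eq:main} passes to the limit.

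Write $\delta=\delta(\sS)$. Now $\sS(p)=\sum_j\gamma_jp(\lambda_j)$, and all $\gamma_j\ne0$ because $\sS$ has rank $r$. Define
\begin{equation}\label{eq:R}
R(z)=l(z)+\sum_{j=1}^r\frac{\alpha_j}{z-\lambda_j},\qquad
\alpha_j=\frac1{\gamma_j\,h(\lambda_j)\,a'(\lambda_j)^2},
\end{equation}
where $l\in\cP_1$ will be chosen in Lemma~\ref{lem:holder}.

\subsection{Construction of a nearby series of lower rank}
\begin{lemma}\label{lem:three}
Let $\ell\gtrsim1/N$, and let $\zeta_1,\zeta_2,\zeta_3$ be points of the open unit disc that are not roots of $a$. Suppose that $1-|\zeta_i|\asymp\ell$, that $|\zeta_i-\zeta_j|\asymp\ell$ for $i\ne j$, and that $|\Omega(\zeta_1)|,|\Omega(\zeta_2)|\gtrsim1$. Then
\[
\delta\,|R[\zeta_1,\zeta_2,\zeta_3]|\lesssim\ell^{-3/2}|\Omega(\zeta_3)|^{-1/2}.
\]
\end{lemma}
\begin{proof}
Assume $A=R[\zeta_1,\zeta_2,\zeta_3]\ne0$. Put $P=\prod_i(z-\zeta_i)$ and $\varepsilon=\ell|\Omega(\zeta_3)|^{1/2}\in(0,\ell]$.

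\emph{A family of GLRRs of order $r-1$.}
Let $Q=Az^2+\cdots$ be the quadratic that interpolates $R$ at the three points. The function $(R-Q)/P$ has only the simple poles $\lambda_j$ and behaves like $-A/z$ at infinity. So it equals $g/a$, where $g$ has degree $r-1$ and leading coefficient $-A$, and $g(\lambda_j)=\alpha_ja'(\lambda_j)/P(\lambda_j)$. For $u\in\C$ put
\[
c=(z-u)g+Aa=g\,(\varphi-u),\qquad\varphi=\frac{zg+Aa}{g}.
\]
The terms of degree $r$ cancel. Hence $c\in\cP_{r-1}$, and $\varphi$ is a quotient of two elements of $\cP_{r-1}$. By \eqref{eq:R},
\begin{equation}\label{eq:c}
\gamma_j\,c(\lambda_j)=\frac{\lambda_j-u}{a'(\lambda_j)h(\lambda_j)P(\lambda_j)}.
\end{equation}

\emph{Choice of $u$.}
Let $E=\T\cup\{\zeta_1,\zeta_2,\zeta_3\}$. Divide a square of side $\varepsilon$ containing $\zeta_3$ into $n^2$ equal closed cells, with $n=20r$. Place the square so that no grid line contains all finite points of $\varphi(\T)$. Each of the $2(n+1)$ lines then meets $\varphi(\T)$ in at most $2r$ points, since these come from zeros of a non-zero trigonometric polynomial of degree less than $r$. The set $\varphi(\T)$ is connected on the Riemann sphere. So, if it meets a cell, it meets the boundary of the cell or lies inside it. Consequently $\varphi(E)$ meets at most $16r(n+1)+12<n^2$ cells. Take for $u$ the center of one of the other cells. Then $|u-\zeta_3|\le2\varepsilon$, and $|\varphi-u|\ge\varepsilon/(40r)$ on $E$. In particular $c\not\equiv0$, and
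\begin{equation}\label{eq:Psi}
\Psi=\frac{A\,(z-u)\,a}{c}=(z-u)-\frac{(z-u)^2}{\varphi-u}
\quad\text{satisfies}\quad
|\Psi(z)|\lesssim\frac{(|z-\zeta_3|+\varepsilon)^2}{\varepsilon}\ \text{ on }E.
\end{equation}

\emph{Residues.}
Let $p=cq\in\cQ(c)$, where $q\in\cP_{N-r}$. The function
\[
\frac{(z-u)\,q}{ahP}=\frac{p\,\Psi}{A\,\Omega P}
\]
is $O(z^{-2})$ at infinity, so its residues add up to zero. By \eqref{eq:c}, its residue at $\lambda_j$ is $\gamma_jp(\lambda_j)$. Therefore
\begin{equation}\label{eq:res}
-A\,\sS(p)=\sum_{i=1}^3\frac{\Psi(\zeta_i)}{\Omega(\zeta_i)P'(\zeta_i)}\,p(\zeta_i)
+\sum_{i=1}^m\frac{\Psi(t_i)}{\Omega'(t_i)P(t_i)}\,p(t_i).
\end{equation}
We have $|P'(\zeta_i)|\asymp\ell^2$. By \eqref{eq:Psi}, the first two coefficients in the first sum are $\lesssim1/\varepsilon$ in modulus, and the third is $\lesssim\varepsilon/(|\Omega(\zeta_3)|\ell^2)=1/\varepsilon$. Moreover, $|p(\zeta_i)|\le(1-|\zeta_i|^2)^{-1/2}\|p\|\lesssim\ell^{-1/2}\|p\|$.

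For $t\in\T$ we have $|t-\zeta_i|\asymp|t-\zeta_3|\gtrsim\ell$. Separation of the nodes gives $\sum_i|t_i-\zeta_3|^{-2}\lesssim\ell^{-2}+N/\ell\lesssim N/\ell$. By Lemma~\ref{lem:nodes}, the Cauchy--Schwarz inequality and (F2), the modulus of the second sum is
\[
\lesssim\frac1{N\varepsilon}\sum_i\frac{|p(t_i)|}{|t_i-\zeta_3|}\lesssim\frac{\|p\|}{\varepsilon\,\ell^{1/2}}.
\]
Since $\cZ(c)\subset\overline{\cD_{r-1}}$, formulas \eqref{eq:dual} and \eqref{eq:res} give $|A|\delta\le|A|\dist(\sS,\cZ(c))\lesssim\varepsilon^{-1}\ell^{-1/2}$.
\end{proof}

\subsection{Summation over scales}
\begin{lemma}\label{lem:holder}
For a suitable $l$ in \eqref{eq:R} and all $z\in\Gamma_{K+1}$, $w\in\Gamma_{K+2}$,
\[
\delta\,|\Omega(z)\Omega(w)|^{1/2}\,|R(z)-R(w)|\lesssim|z-w|^{1/2}.
\]
\end{lemma}
\begin{proof}
For $x\in\T$ and $0\le j\le K$, let $w_j=w_j(x)\in\Gamma_j$ be a point given by Lemma~\ref{lem:good}. As $\ell_0\asymp\ell_1\asymp1$, we can take $w_0$ and $w_1$ independent of $x$. Choose $l$ so that $R[w_0,w_1]=0$. By Lemma~\ref{lem:three}, for $1\le j<K$,
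\[
\delta\,\bigl|R[w_j,w_{j+1}]-R[w_{j-1},w_j]\bigr|
=\delta\,|w_{j+1}-w_{j-1}|\,\bigl|R[w_{j-1},w_j,w_{j+1}]\bigr|\lesssim\ell_j^{-1/2}.
\]
Summing a geometric progression gives $\delta|R[w_{j-1},w_j]|\lesssim\ell_j^{-1/2}$ for $1\le j\le K$.

Let $1\le j\le K$, $\zeta\in\Gamma_{j+1}\cup\Gamma_{j+2}$ and $|\zeta-x|\lesssim\ell_j$. Newton's formula
\[
R(\zeta)-R(w_j)=(\zeta-w_j)R[w_{j-1},w_j]+(\zeta-w_j)(\zeta-w_{j-1})R[w_{j-1},w_j,\zeta]
\]
and Lemma~\ref{lem:three} show that
\begin{equation}\label{eq:link}
\delta\,|R(\zeta)-R(w_j(x))|\lesssim\ell_j^{1/2}|\Omega(\zeta)|^{-1/2}.
\end{equation}

Now put $x=z/|z|$ and $y=w/|w|$. Since $\ell_K\lesssim|z-w|\le2$, there is $j$ with $1\le j\le K-1$ and $\ell_j\asymp|z-w|$. Then $|x-y|\lesssim\ell_j$, and \eqref{eq:link} applies to every link of the chains
\[
z,\ w_K(x),\dots,w_j(x)\qquad\text{and}\qquad w,\ w_K(y),\dots,w_{j+1}(y),\ w_j(x).
\]
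Summing again, we get $\delta|R(z)-R(w)|\lesssim\ell_j^{1/2}\bigl(1+|\Omega(z)|^{-1/2}+|\Omega(w)|^{-1/2}\bigr)$. The lemma follows because $|\Omega|\le1$ in the disc.
\end{proof}

Direct integration of this bound would lose a factor $\log N$ in the next statement. We avoid the loss by using that $R$ is rational.

\begin{proposition}\label{prop:L2}
For every $w\in\Gamma_{K+2}$,
\[
\bigl\|\,|\Omega|^{1/2}R[\,\cdot\,,w]\,\bigr\|_{L^2(\Gamma_{K+1})}\lesssim\delta^{-1}|\Omega(w)|^{-1/2}.
\]
\end{proposition}
\begin{proof}
The function $f=\delta|\Omega(w)|^{1/2}R[\,\cdot\,,w]$ belongs to $\cP_r/a$. By Lemma~\ref{lem:holder},
\begin{equation}\label{eq:f}
|\Omega(z)||f(z)|^2\lesssim|z-w|^{-1}\lesssim N\qquad(z\in\Gamma_{K+1}).
\end{equation}
Let $0<y\le N$. The set $\{z\in\Gamma_{K+1}:|f|^2>y\}$ consists of at most $2r$ arcs. An arc of length $L$ contains a subarc of length $L/4$ at distance $\gtrsim L$ from $w$. Apply Lemma~\ref{lem:good} in the direction of the midpoint of this subarc. Either $L\lesssim1/N\le1/y$, or the subarc contains a point where $|\Omega|\gtrsim1$, and then $L\lesssim1/y$ by \eqref{eq:f}. So the set has measure $\lesssim1/y$. Lemma~\ref{lem:weak}, applied after rescaling the circle, gives $\int\min(|f|^2,N)\lesssim1$. Finally, $|\Omega||f|^2\lesssim\min(|f|^2,N)$ by \eqref{eq:f}.
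\end{proof}

\subsection{Comparison of the two GLRRs}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\sY\in\cZ(b)$ with $b$ of order $r$. Put $\beta=b/a$ and $e=\|\sY-\sS\|/\delta$. By Lemma~\ref{lem:good}, fix $w'\in\Gamma_{K+2}$ with $|\Omega(w')|\gtrsim1$. For $w\in\Gamma_{K+2}$ consider
\[
p_w=hab\,\bigl(R[z,w']-R[z,w]\bigr)
=bh\sum_j\alpha_j\frac{a}{z-\lambda_j}\Bigl(\frac1{w-\lambda_j}-\frac1{w'-\lambda_j}\Bigr).
\]
This polynomial lies in $b\,\cP_{N-r-1}=\cQ(b)$, so $\sY(p_w)=0$. On the other hand, \eqref{eq:R} and the partial fraction expansion of $\beta$ give
\[
\sS(p_w)=\sum_j\frac{b(\lambda_j)}{a'(\lambda_j)}\Bigl(\frac1{w-\lambda_j}-\frac1{w'-\lambda_j}\Bigr)=\beta(w)-\beta(w').
\]
By the maximum principle for $hb^2$, we have $|hab|\le\|b\|_h|\Omega|^{1/2}$ in the disc. Hence (F1) and Proposition~\ref{prop:L2} yield
\[
|\beta(w)-\beta(w')|\le\|\sY-\sS\|\,\|p_w\|\lesssim e\,\|b\|_h\,|\Omega(w)|^{-1/2}.
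\]
Thus the polynomial $h\,(b-\beta(w')a)^2\in\cP_N$ is $\lesssim e^2\|b\|_h^2$ in modulus on $\Gamma_{K+2}$. By (F1),
\begin{equation}\label{eq:self}
\|b-\beta(w')a\|_h\le C'e\,\|b\|_h,\qquad C'\lesssim1.
\end{equation}

If $C'e>1/2$, then \eqref{eq:main} holds for any $C_r\ge2C'$, because $\cZ(a^k)\subset\cZ(a^{k+1})$. Otherwise \eqref{eq:self} gives $0<\|b\|_h\le2|\beta(w')|$. Rescale $b$ so that $\beta(w')=1$; then $\|a-b\|_h\le2C'e$.

Let $p\in\cQ(a^{k+1})\subset\cQ(a^2)$. Then $pb/a\in\cQ(b)$ and $p(a-b)/a\in\cQ(a^k)$. By \eqref{eq:dual} and Proposition~\ref{prop:mult},
\[
|\sY(p)|=\bigl|\sY\bigl(p(a-b)/a\bigr)\bigr|\lesssim e\,\|p\|\,\dist(\sY,\cZ(a^k)).
\]
One more use of \eqref{eq:dual} proves \eqref{eq:main}. The last assertion of the theorem follows by induction from $\dist(\sY,\cZ(a))\le\|\sY-\sS\|$.
\end{proof}

\section{Conclusion}\label{sec:concl}
The tangent subspace $\cZ(a^2)$ approximates the whole set $\overline{\cD_r}$ with a quadratic error. Up to factors polynomial in $r$, the best constant at $\sS$ is $1/\delta(\sS)$. Thus long series and close or multiple roots affect the quality of this approximation only through the distance to lower rank. The same distance gives a sufficient condition for a stationary point of \eqref{eq:wls} to be the global solution.

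The exact growth of the best constant $C_r$ remains open: it lies between $r/14$ and $(2r)^\kappa$. The proof is effective, but we have not computed $\kappa$, and using \eqref{eq:gap} as a numerical stopping test would require good explicit constants. We also do not know whether, for real series, $\delta(\sS)$ can be replaced by the distance to real series of lower rank while keeping a polynomial constant.

\appendix
\section{Auxiliary results}
\subsection{A lemma on rational functions}
\begin{lemma}\label{lem:weak}
Let $f$ be a quotient of two elements of $\cP_r$. Suppose that $\{z\in\T:|f|^2>y\}$ has measure at most $D/y$ for $0<y\le M$. Then $\int_\T\min(|f|^2,M)\lesssim D$.
\end{lemma}
\begin{proof}
Write $f=p/q$ in lowest terms. By the Fej\'er--Riesz theorem, $|q|^2+|p|^2/M=|v|^2$ on $\T$ for some $v\in\cP_r$ without zeros in the closed disc. For $F=p/v$ we have $|F|^2\le\min(|f|^2,M)\le2|F|^2$. So the decreasing rearrangement of $|F|$ at $s$ is at most $\sqrt{D/s}$.

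The space $\cP_r/v\subset L^2(\T)$ has the Takenaka--Malmquist orthonormal basis $\phi_0,\dots,\phi_r$, for which $|\phi_j(z)|=\sqrt{1-|\xi_j|^2}/|1-\bar\xi_jz|$ on $\T$, with some $|\xi_j|<1$. Put $d=1-|\xi_j|$. The rearrangement of $|\phi_j|$ is at most $C\sqrt d/(d+s)$ with $C$ absolute. By the Hardy--Littlewood rearrangement inequality,
\[
|\langle F,\phi_j\rangle|\le C\sqrt D\int_0^\infty\frac{\sqrt d\;ds}{\sqrt s\,(d+s)}=C\pi\sqrt D .
\]
Hence $\int|F|^2\le(r+1)C^2\pi^2D$.
\end{proof}

\subsection{Series of infinite length}\label{app:inf}
Identify square-summable series with $H^2$. The spaces governed by recurrences of order $r$ with roots in the open disc are $K_B=H^2\ominus BH^2$, where $B$ is a Blaschke product of degree $r$.

\begin{proposition}
Let $\sS\in K_B$ and $\sY\in K_G$, with $\deg B=\deg G=r$. Let $\delta>0$ be the distance from $\sS$ to the union of the spaces $K_D$ with $\deg D<r$. Then
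$\dist(\sY,K_{B^{k+1}})\le\delta^{-1}\|\sY-\sS\|\dist(\sY,K_{B^k})$ for all $k\ge1$.
\end{proposition}
\begin{proof}
Let $M_B$ be multiplication by $B$, so that $\dist(f,K_B)=\|M_B^*f\|$. The restrictions $M_G^*|_{K_B}$ and $M_B^*|_{K_G}$ have the same norm $s$, the sine of the largest principal angle between the two spaces. By Sarason's theorem \cite{Sa} and the Nevanlinna--Pick theorem, the element of least norm in $G+BH^\infty$ is $sD$, where $D$ is a Blaschke product of degree less than $r$. Thus $\|\sY-\sS\|\ge\|M_G^*\sS\|=s\|M_D^*\sS\|\ge s\delta$. Since $K_G$ is invariant under $M_B^*$, we have $\|(M_B^*)^{k+1}\sY\|\le s\|(M_B^*)^k\sY\|$.
\end{proof}

\section{Remaining proofs}
\subsection{Proof of Lemma~\ref{lem:nodes}}\label{app:nodes}
The nodes will be the alternation points of a weighted Chebyshev polynomial.

\emph{Alternation.}
Let $\cV_j$ consist of the real-valued functions of the form $e^{-\ii j\theta/2}q(e^{\ii\theta})$ with $q\in\cP_j$. Choose $v\in\cos(m\theta/2)+\cV_{m-2}$ to minimize $\max_\theta|a(e^{\ii\theta})|^2|v(\theta)|$. Let $T\in\cV_N$ be $|a|^2v$ divided by this maximum. Let $j$ be the number of sign changes of $T$ along the set $\{|T|=1\}$, counted from a point $\theta$ of this set to $\theta+2\pi$. Then $j\le m$ and $j\equiv m\pmod2$. If $j<m$, a product $\pm\prod_{n=1}^j\sin((\theta-\xi_n)/2)\in\cV_{m-2}$ has the sign of $T$ on that set, and subtracting a small multiple of it from $v$ lowers the maximum. Therefore $j=m$.

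So there are points $\dots<\theta_i<\sigma_i<\theta_{i+1}<\dots$, shifted by $2\pi$ when $i$ grows by $m$, with $|T(\theta_i)|=1$ and $v(\sigma_i)=0$. By (F3) applied to $T(2\theta)$, each of the intervals $(\theta_i,\sigma_i)$ and $(\sigma_i,\theta_{i+1})$ has length at least $\pi/N$. The excesses over $\pi/N$ add up to $4\pi r/N$ per period. Put $t_i=e^{\ii\theta_i}$; these points are separated as required.

\emph{Moving the zeros to the nodes.}
Because the two sets of points interlace, there is a unimodular $\omega$ such that
\[
\Phi(z)=\omega\prod_{i=1}^m\frac{z-e^{\ii\sigma_i}}{z-t_i}
=\ii\mu_0+\sum_{i=1}^m\mu_i\frac{t_i+z}{t_i-z},
\qquad\mu_0\in\mathbb R,\quad\mu_1,\dots,\mu_m>0.
\]
Let $\chi=1$ on the intervals $(\theta_i,\sigma_i)$ and $\chi=-1$ on the others. After the excess lengths are removed, $\chi$ becomes a square wave with half-period $\pi/N$. Hence its integral over any interval of length at most $2\pi$ is at most $5\pi r/N$ in modulus.

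Take $\rho=1-r/N$, a real $x$, and $u(\theta)=\log|\rho e^{\ii x}-e^{\ii\theta}|$. Then
\[
\log|\Phi(\rho e^{\ii x})|=\sum_{i=1}^m\bigl(u(\sigma_i)-u(\theta_i)\bigr)
=\frac12\int_{x-\pi}^{x+\pi}u'\chi\,d\theta .
\]
Here $u'(x\pm\pi)=0$ and $\int_{x-\pi}^{x+\pi}|u''|\,d\theta=4\rho/(1-\rho^2)\le2N/r$. Integration by parts gives $\bigl|\log|\Phi|\bigr|\le5\pi$ on $\rho\T$.

Two estimates follow. First, $\mu_i\le(1-\rho)\re\Phi(\rho t_i)\lesssim1/N$. Second, the Schwarz--Pick inequality $|\Phi'/\Phi|\le2/(1-|z|^2)$, integrated along a radius, gives $|\Phi|\ge e^{-5\pi}/(2r)$ on $(1-1/N)\T$.

Let $h_0\in\cP_m$ have the roots $e^{\ii\sigma_i}$ and satisfy $|a^2h_0|(e^{\ii\theta})=|T(\theta)|$. Then $h_0/\Phi$ is a polynomial with the roots $t_i$. The polynomial $\Omega_1=a^2h_0/\Phi$ satisfies $\max_\T|\Omega_1|\lesssim1$ by the second estimate and (F1). By the first estimate, $|\Omega_1'(t_i)|=1/(2\mu_i)\gtrsim N$. Dividing $\Omega_1$ by $\max_\T|\Omega_1|$ completes the proof.\qed

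\subsection{Proof of Lemma~\ref{lem:good}}\label{app:good}
Put $\rho=e^{-\ell}$. If $N<40r$, then $\ell\gtrsim1$ and $N\ell<1/2$. Take $w=\rho x_0$, where $x_0\in\T$ and $|\Omega(x_0)|=1$. By (F3), $|\Omega(w)|\ge1/2$.

Let $N\ge40r$. Put $d=\lceil\min(1/\ell,N/2)\rceil$ and $n=N-d$, so that $N/3\le n\le m$. Write $\theta_{i+1}-\theta_i=2\pi(1+e_i)/N$. The numbers $e_i$ are non-negative and add up to $2r$ over a period. Discard the nodes $t_i$ of the following two kinds.
\begin{itemize}
\item $|\theta_{i+k}-\theta_i|>2\pi|k|/n$ for some integer $k$. This means that a one-sided average of the $e_j$ exceeds $d/n$. By the maximal ergodic inequality on $\mathbb Z/m\mathbb Z$, there are at most $2rn/d$ such nodes for each side. Their total number is at most $4rN\ell+8r$.
\item $t_i$ is within $2r\ell$ of a root of $a$. By separation, there are at most $r(1+rN\ell)$ such nodes.
\end{itemize}
The number $J$ of discarded nodes satisfies $J\le9r+5r^2N\ell\le9r+N/16<m$. So some remaining node $t=t_i$ lies within the angle $2\pi(J+1+2r)/N\lesssim\ell$ of $x$. Take $w=\rho t$. Then $|w-x|\lesssim\ell$ and $|a(w)|\ge(1-1/(2r))^r|a(t)|\ge|a(t)|/2$.

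To estimate $h(w)$, we compare $h$ with $z^n-1$. The function
\[
F(\theta)=\frac{|\rho-e^{\ii\theta}|^2}{\rho\,|1-e^{\ii\theta}|^2}=1+\frac{(1-\rho)^2}{4\rho\sin^2(\theta/2)}
\]
is even, at least $1$, and decreasing on $(0,\pi]$. In the first product below, keep only the $\lfloor n/2\rfloor$ nodes that follow $t$ and the $\lfloor(n-1)/2\rfloor$ nodes that precede it. Since $t$ was not discarded,
\[
\frac{|h(w)|^2}{|h'(t)|^2}
=(1-\rho)^2\rho^{m-1}\prod_{j\ne i}F(\theta_j-\theta_i)
\ge(1-\rho)^2\rho^{m-1}\prod_{k=1}^{n-1}F\Bigl(\frac{2\pi k}n\Bigr)
=\rho^{m-n}\frac{(1-\rho^n)^2}{n^2}.
\]
As $(m-n)\ell\le d\ell\le2$ and $n\ell\gtrsim1$, the right-hand side is $\gtrsim N^{-2}$. Thus $|\Omega(w)|\gtrsim|\Omega'(t)|/N\gtrsim1$.\qed

\subsection{Proof of Theorem~\ref{th:sharp}, part 2}\label{app:lower}
For $r=1$, part 1 gives $C\ge1/(2\sqrt3)$. Let $r\ge2$. Take a real polynomial $f$ of degree $r-1$ with simple roots and $f(1)\ne0$, and a real series $\sU\in\cD_{r-1}\cap\cZ(f)$. Put $a=(z-1)f$. For real $\lambda$ near $1$, define a series of rank one by $\sE_\lambda(p)=p(\lambda)/(\lambda f(\lambda)^2)$.

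Let $-\sV$ be the projection of $\sE_\lambda-\sE_1$ onto $\cZ(f^2)$. This space is tangent to the cone $\cD_{r-1}$ at $\sU$ by \cite[Theorem 2.3]{ZG}. So there are $\sU_t\in\cD_{r-1}$ with $\sU_t=t\sU+\sV+o(1)$ as $t\to\infty$. Put $\sS=t\sU+\sE_1\in\cZ(a)$ and $\sY=\sU_t+\sE_\lambda\in\overline{\cD_r}$.

A point of $\overline{\cD_{r-1}}$ nearest to $\sS$ is within $2\|\sE_1\|$ of $t\sU$. By Theorem~\ref{th:main} for rank $r-1$, it is within $O(1/t)$ of $\cZ(f^2)$. Hence $\dist(\sS,\overline{\cD_{r-1}})\ge\dist(\sE_1,\cZ(f^2))-o(1)$, which is positive for large $t$. Letting $t\to\infty$ in \eqref{eq:quad}, we obtain
\begin{equation}\label{eq:limit}
\dist(\sE_\lambda,\cZ(a^2))\,\dist(\sE_1,\cZ(f^2))\le C\dist(\sE_\lambda-\sE_1,\cZ(f^2))^2 .
\end{equation}

Since $N=2r+1$, we have $\cQ(a^2)=\C a^2$ and $\cQ(f^2)=f^2\cP_2$. Let $d\mu=|f(e^{\ii\theta})|^4d\theta/2\pi$; this measure is even. We evaluate the three distances by \eqref{eq:dual}.
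\begin{itemize}
\item The first equals $(\lambda-1)^2/(\lambda\|a^2\|)$, and $\|a^2\|\le4\mu(\T)^{1/2}$.
\item The second is at least $(\int\cos^2\theta\,d\mu)^{-1/2}$, as the polynomial $f^2(1+z^2)/2$ shows.
\item The derivative of $\sE_\lambda$ at $\lambda=1$ vanishes on $f^2z$ and $f^2(1+z^2)$. It equals $1$ on $f^2(z^2-1)/2$, which is orthogonal to both. So the third distance is asymptotic to $|\lambda-1|(\int\sin^2\theta\,d\mu)^{-1/2}$.
\end{itemize}
Put $\nu=\int\cos^2\theta\,d\mu/\mu(\T)$. As $\lambda\to1$, inequality \eqref{eq:limit} gives $1-\nu\le4C\sqrt\nu$. By continuity, this holds for every non-zero real $f\in\cP_{r-1}$.

Take $f=\sum_{j=0}^{n-1}(-z^2)^j$ with $n=\lceil r/2\rceil$. Then $\mu(\T)=\|f^2\|^2=(2n^3+n)/3$ and $\int\cos^2\theta\,d\mu=\frac14\|(1-(-z^2)^n)f\|^2=n/2$. So $\nu=3/(4n^2+2)\le1/2$, and $C\ge1/(8\sqrt\nu)\ge n/7\ge r/14$.\qed

\begin{thebibliography}{99}
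\bibitem{AC} F.~Andersson, M.~Carlsson, Alternating projections on non-tangential manifolds, arXiv:1107.4055.
\bibitem{BSW} L.~Baratchart, E.~B.~Saff, F.~Wielonsky, A criterion for uniqueness of a critical point in $H_2$ rational approximation, J.~Anal. Math. 70 (1996).
\bibitem{BY} L.~Baratchart, M.~Yattselev, Asymptotic uniqueness of best rational approximants to complex Cauchy transforms in $L^2$ of the circle, arXiv:0909.0461.
\bibitem{BM} G.~Beylkin, L.~Monz\'on, On approximation of functions by exponential sums, Appl. Comput. Harmon. Anal. 19 (2005).
\bibitem{BE} P.~Borwein, T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.
\bibitem{Br} D.~Brogan, Invariants of the singularities of secant varieties of curves, arXiv:2408.16736.
\bibitem{De} J.~Demmel, On condition numbers and the distance to the nearest ill-posed problem, Numer. Math. 51 (1987).
\bibitem{EW} A.~Eftekhari, M.~B.~Wakin, New analysis of manifold embeddings and signal recovery from compressive measurements, arXiv:1306.4748.
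\bibitem{ENP} L.~Ein, W.~Niu, J.~Park, Some local and global properties of secant varieties of nonsingular projective curves, arXiv:2604.26054.
\bibitem{Fe} H.~Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959).
\bibitem{FL} F.~Feppon, P.~F.~J.~Lermusiaux, A geometric approach to dynamical model-order reduction, arXiv:1705.08521.
\bibitem{MV} H.~L.~Montgomery, R.~C.~Vaughan, The large sieve, Mathematika 20 (1973).
\bibitem{Sa} D.~Sarason, Generalized interpolation in $H^\infty$, Trans. Amer. Math. Soc. 127 (1967).
\bibitem{SS} \'E.~Schost, P.-J.~Spaenlehauer, A quadratically convergent algorithm for structured low-rank approximation, arXiv:1312.7279.
\bibitem{ZG18} N.~Zvonarev, N.~Golyandina, Image space projection for low-rank signal estimation: Modified Gauss--Newton method, arXiv:1803.01419.
\bibitem{ZG} N.~Zvonarev, N.~Golyandina, Low-rank signal subspace: parameterization, projection and signal estimation, arXiv:2101.09779.
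\end{thebibliography}
\end{document}
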